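# SHARP BOUNDS AND A COUNTEREXAMPLE FOR THE STEEPEST-DESCENT STEP IN SMOOTH REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive mapping defined on the whole of a real smooth reflexive Banach space, where $\eta,\gamma\in(0,1)$, and let $0<\lambda<1$. Steepest-descent Krasnosel'skii–Mann algorithms rest on a Lipschitz bound for $I-\lambda A$ that is less than one only if $\eta+\gamma>1$. We study the best bound valid in all such spaces. If $\gamma(1-\eta)\le 1/10$, it is exactly the Hilbert space bound. If $\gamma(1-\eta)\ge 1/2$ and $\lambda$ is small, the Hilbert space bound fails in a four-dimensional uniformly convex and uniformly smooth space. For all $\eta$ and $\gamma$, we determine the excess of the best bound over $1-\lambda\eta$ to within a factor of 20.

*Mathematics Subject Classification:* 47H06, 47H09, 47J25, 47A12.
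*Keywords:* Accretive mapping, steepest descent, best constant, numerical range.

## 1. Introduction

Throughout, $X$ is a real smooth Banach space, $j$ is its normalized duality mapping, and $\eta,\gamma\in(0,1)$. We consider mappings $A:X\to X$ that are $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive, that is,

$$\eta\|x-y\|^2\le\langle Ax-Ay,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-A)x-(I-A)y\|^2 \tag{1.1}$$

for all $x,y\in X$. Given nonexpansive mappings $B_k$ on $X$ with $C=\cap_k\mathrm{Fix}(B_k)\neq\emptyset$, one seeks

$$u_*\in C:\quad\langle Au_*,j(u_*-u)\rangle\le0,\quad\forall\,u\in C. \tag{1.2}$$

Yamada [13] treated this problem in Hilbert spaces by the hybrid steepest-descent method. The Banach space versions in [4, 5, 11] depend on an estimate of Ceng *et al.* [5], which is Lemma 2.1 of [11]. Put $L=\sqrt{(1-\eta)/\gamma}$.

**Theorem 1.1.** ([5]) *If $A$ satisfies* (1.1) *and $\eta+\gamma>1$, then $I-\lambda A$ is a contraction with constant $1-\lambda+\lambda L$ for each $\lambda\in(0,1)$.*

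Thuy [11] combined this step with the Krasnosel'skii–Mann method,

$$x^{k+1}=(I-\lambda_kA)\big(\alpha_kI+(1-\alpha_k)B_k\big)x^k, \tag{1.3}$$

and obtained the next theorem.

**Theorem 1.2.** ([11]) *Suppose that $X$ is uniformly smooth, or is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and that $A$ satisfies* (1.1) *with $\eta+\gamma>1$. Let $B_{k+1}-B_k\to0$ uniformly on bounded sets, and let $B_k\to B$ pointwise with $\mathrm{Fix}(B)=C$. If $\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum\lambda_k=\infty$, and the $\alpha_k$ lie in a compact subinterval of $(0,1)$, then* (1.3) *converges strongly to the solution of* (1.2).

We ask how far the estimate behind this theorem, and with it the condition $\eta+\gamma>1$, can be improved. For $0\le\lambda\le1$, let

$$K(\lambda)=\sup\ \mathrm{Lip}(I-\lambda A),$$

where the supremum runs over all smooth reflexive $X$ and all $A:X\to X$ satisfying (1.1). In a Hilbert space, expanding the square gives the bound

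$$H(\lambda)=\sqrt{1-2\eta\lambda+(L^2+2\eta-1)\lambda^2},$$

which is attained in the plane. For $\lambda>0$, it is less than one exactly when

$$\lambda<\lambda_H:=\frac{2\eta}{L^2+2\eta-1}.$$

For $0<\lambda<1$ we prove the following.

(i) If $\gamma(1-\eta)\ge1/2$, then $K(\lambda)>H(\lambda)$ for all sufficiently small $\lambda$.

(ii) If $\gamma(1-\eta)\le1/10$, then $K(\lambda)=H(\lambda)$.

(iii) For all $\eta$ and $\gamma$, we have $K(\lambda)-(1-\lambda\eta)\le20\,[H(\lambda)-(1-\lambda\eta)]$.

Thus, when $\eta+\gamma\le1$ and Theorem 1.1 gives nothing, the threshold step for contraction lies between $\lambda_H/20$ and $\lambda_H$. It equals $\lambda_H$ in case (ii), but not always. We do not decide whether $K=H$ for $1/10<\gamma(1-\eta)<1/2$, and the factor 20 is not optimized.

That small steps give contractions is known in several settings. In $q$-uniformly smooth spaces it follows from Xu's inequality [12], with constants depending on the space. For arbitrary norms on $\mathbb R^n$ and $\ell$-Lipschitz $A$, Davydov *et al.* [8] allow steps of order $\eta/\ell^2$. For the class (1.1), which contains $A=I$, such steps are $O(\eta)$. By contrast, $\lambda_H/20$ stays bounded away from zero when $\eta\to0$ with $1-\gamma=O(\eta)$.

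The closest precedent for (ii) is the theorem of Sinclair [9] on the norm of a Hermitian operator plus a scalar; see also Browder [3]. It corresponds to the limiting case $\gamma(1-\eta)=0$, in which the operator generates a group of isometries. The use of differentiation on a space of entire functions as an extremal operator comes from Bollobás [2] and Crabb *et al.* [7]. We adapt it to the quadratic term in (1.1).

Section 2 reduces the problem to linear operators and describes their orbits. Section 3 contains the counterexample, the upper bounds and their consequences.

## 2. Preliminaries

Define $\varphi\in(0,\pi/2)$, $\theta$, $\omega$ and $z_0$ by

$$\theta=\cos\varphi=\sqrt{\gamma(1-\eta)},\qquad\omega=\sin\varphi,\qquad z_0=e^{i\varphi}.$$

With $T=(I-A)/L$, condition (1.1) becomes

$$\theta\|Tx-Ty\|^2\le\langle Tx-Ty,j(x-y)\rangle\le\theta\|x-y\|^2. \tag{2.1}$$

We call a linear operator satisfying (2.1) *admissible*. Its norm is at most one. For real $\sigma$ put

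$$p_\sigma(z)=\frac{\sin(\varphi-\sigma)+z\sin\sigma}{\omega}.$$

Then $p_\sigma(z_0)=e^{i\sigma}$, $p_0=1$, $p_\varphi=z$ and $p_{\sigma+\pi}=-p_\sigma$. Since $H(\lambda)=|1-\lambda+\lambda Lz_0|$, for $0<\lambda<1$ we have

$$1-\lambda+\lambda Lz=H(\lambda)p_\psi(z),\qquad\psi=\arg(1-\lambda+\lambda Lz_0)\in(0,\varphi). \tag{2.2}$$

For $\psi\in(0,\varphi)$ we shall write

$$p_\psi(z)=a+bz,\qquad t_0=\frac\psi\omega,\qquad t_1=\frac{\psi-\varphi}\omega,\qquad d=b-at_0. \tag{2.3}$$

The numbers $a$ and $b$ are positive. So is $d$, because

$$\sigma\sin(\varphi-\sigma)\le\omega\sigma\cos\sigma<\omega\sin\sigma\qquad(0<\sigma\le\varphi). \tag{2.4}$$

**Lemma 2.1.** ([1, Chapter 6]) *A Lipschitz mapping from a separable Banach space into a reflexive one is Gâteaux differentiable outside a Borel set all of whose translates are null for every nondegenerate Gaussian measure.*

**Lemma 2.2.** *With $\psi$ as in* (2.2), *$K(\lambda)=H(\lambda)\sup\|p_\psi(T)\|$, where $T$ runs over the admissible operators on smooth reflexive spaces. In particular, $K(\lambda)\ge H(\lambda)$.*

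*Proof.* If $T$ is admissible, then $A=I-LT$ satisfies (1.1). This gives one inequality. Rotation of the Euclidean plane through $\varphi$ is admissible, so the supremum is at least one.

Conversely, let a mapping $T$ satisfy (2.1), and fix $x,v\in X$. They lie in a separable closed subspace $Y$ with $T(Y)\subset Y$. Every Gâteaux derivative of $T|_Y$ is admissible on $Y$, as one sees by applying (2.1) to difference quotients. By Lemma 2.1 and Fubini's theorem, there is a dense set of $y\in Y$ such that $T|_Y$ is differentiable at $y+tv$ for almost all $t\in[0,1]$. Integrating along these segments and letting $y\to x$ gives the other inequality. □

A *weight* is a sequence $(u_n)_{n\ge0}$ of nonnegative locally Lipschitz functions on $\mathbb R$ such that

$$-2\theta(u_n-u_{n+1})\le u_n'\le0\quad\text{almost everywhere}.$$

Weights form a convex cone. Each weight is nonincreasing in both $n$ and $t$, and satisfies

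$$(e^{2\theta t}u_n)'\ge2\theta e^{2\theta t}u_{n+1}. \tag{2.5}$$

Put $w_n(t)=e^{\theta t}\sqrt{u_n(t)}$. Monotonicity and integration of (2.5) give, for $r\ge0$,

$$w_n(t+r)\le e^{\theta r}w_n(t),\qquad w_n(t-r)^2+(1-e^{-2\theta r})w_{n+1}(t)^2\le w_n(t)^2. \tag{2.6}$$

**Lemma 2.3.** *Let $T$ be a bounded linear operator on $X$. If $T$ is admissible, then $u_n(t)=\|T^ne^{t(T-\theta I)}x\|^2$ is a weight for each $x\in X$. Moreover, $T$ is admissible if and only if, for all $y\in X$ and $r\ge0$,*

$$\|e^{rT}y\|\le e^{\theta r}\|y\|,\qquad\|e^{-rT}y\|^2+(1-e^{-2\theta r})\|Ty\|^2\le\|y\|^2. \tag{2.7}$$

*Proof.* For $y=T^ne^{t(T-\theta I)}x$ we have $u_n'(t)=2\langle Ty,j(y)\rangle-2\theta\|y\|^2$. This proves the first assertion, and (2.6) then gives (2.7). Differentiating (2.7) at $r=0$ gives back (2.1). □

**Lemma 2.4.** *Put $G_0(t)=e^{2\theta t}$ and $G_1(t)=(1-2\theta t)e^{2\theta t}$. Let $n\in\{0,1\}$, $s<0$ and $m\in C^1[s,0]$, with $m(0)=1$ and $m\le G_n$. Then every weight satisfies*

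$$m(s)u_n(s)+\int_s^0m'u_{n+1}\,dt\le u_0(0).$$

*Proof.* For $n=0$ and $m=G_0$, integrate (2.5). For $n=1$ and $m=G_1$, note that (2.5) gives

$$\big(e^{2\theta t}u_0-2\theta te^{2\theta t}u_1\big)'\ge G_1'u_2\qquad(t\le0).$$

Integrate this and use $u_0(s)\ge u_1(s)$. In general, $h=G_n-m$ is nonnegative and vanishes at $0$. The assertion follows by subtracting

$$h(s)u_n(s)+\int_s^0h'u_{n+1}\,dt=h(s)(u_n-u_{n+1})(s)-\int_s^0hu_{n+1}'\,dt\ge0.\qquad□$$

**Lemma 2.5.** (Abel's series; see [6]) *For real $r$ and $h$, as formal power series in $z$,*

$$e^{rz}=1+\sum_{n\ge1}\frac{r(r+hn)^{n-1}}{n!}\,z^ne^{-hnz}.$$

## 3. Main results

We begin by showing that weights can be turned into norms.

**Proposition 3.1.** *Let $0<\zeta<\theta$, and let $Y$ be the real span of $e^{\theta t}\cos\omega t$, $e^{\theta t}\sin\omega t$, $e^{\zeta t}$ and $te^{\zeta t}$. Suppose that the derivatives of $f\in Y$ span $Y$, and that a positive weight $(u_n)$ satisfies*

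$$|f^{(n)}(t)|^2\le e^{2\theta t}u_n(t)\quad\text{for all }n,t,\qquad af(0)+bf'(0)>\sqrt{u_0(0)}.$$

*Then $Y$ has a uniformly convex and uniformly smooth norm for which $T=d/dt$ is admissible and $\|aI+bT\|>1$.*

*Proof.* The operator $e^{tT}$ is translation by $t$. With $w_n$ as in (2.6), define

$$|y|_0=\inf\Big\{\sum_i|\xi_i|\,w_{n_i}(s_i):\ y=\sum_i\xi_iT^{n_i}e^{s_iT}f\Big\},$$

where the sums are finite. Since $w_{n+k}\le w_n$, we have $|y^{(k)}(0)|\le|y|_0$ for all $k$. Hence $|\cdot|_0$ is a norm, and

$$|(aI+bT)f|_0\ge af(0)+bf'(0)>\sqrt{u_0(0)}\ge|f|_0.$$

This norm satisfies (2.7). To see this, apply (2.6) to each term of a representation of $y$, using the triangle inequality in the Euclidean plane for the second estimate.

In a suitable basis, $T$ is the direct sum of the rotation through $\varphi$ and a block $\zeta I+N$ with $N$ arbitrarily small. As $\theta\zeta^2<\zeta<\theta$, the operator $T$ is admissible for some Euclidean norm $|\cdot|_1$. For $R>0$ put

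$$\|y\|^2=\min_{v\in Y}\big(|y-v|_0^2+R|v|_1^2\big)+R^{-1}|y|_1^2.$$

If $v$ attains the minimum for $y$, use $e^{\pm rT}v$ and $Tv$ as competitors for $e^{\pm rT}y$ and $Ty$. This shows that $\|\cdot\|$ satisfies (2.7).

The first term in $\|y\|^2$ is a Moreau envelope and is therefore differentiable. The second is differentiable and strictly convex. Since $\dim Y=4$, the norm is uniformly smooth and uniformly convex, and $T$ is admissible by Lemma 2.3. Finally, $\|y\|\to|y|_0$ as $R\to\infty$, so $\|(aI+bT)f\|>\|f\|$ for large $R$. □

We can now give the counterexample.

**Theorem 3.2.** *Let $\theta^2=\gamma(1-\eta)\ge1/2$. There is $\psi_0>0$, depending only on $\theta$, such that for each $\psi\in(0,\psi_0)$ some admissible operator on a four-dimensional uniformly convex and uniformly smooth space has $\|p_\psi(T)\|>1$. Consequently, $K(\lambda)>H(\lambda)$ for all sufficiently small $\lambda>0$.*

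*Proof.* We use the notation (2.3). The Euclidean example corresponds to $f_0(t)=e^{\theta t}\cos(\omega t-\psi)$, for which $af_0(0)+bf_0'(0)=1$ and

$$f_0^{(n)}(t)=e^{\theta t}C_n(t),\qquad C_n(t)=\cos(\omega t-\psi+n\varphi).$$

We perturb $f_0$ and the constant weight together.

*Step 1: the perturbations.* Write $\bar t=\min(t,0)$. For $0<r\le1$, the functions

$$W_n^r(t)=r^ne^{-2\theta(1-r)\bar t}$$

form a weight. So does the sequence $\big((1+y)e^{-y},e^{-y},0,0,\dots\big)$, where $y=2\theta\max(\bar t-t_1,0)$. In both cases the functions are piecewise either constant or solutions of $u_n'=-2\theta(u_n-u_{n+1})$. Put $s=-\theta t_1$ and define the weight

$$v=e^s\big((1+y)e^{-y},e^{-y},0,\dots\big)+\tfrac15W^{1/20}.$$

Let $V=v_0(0)=(1+2s)e^{-s}+1/5$. As $\psi\to0$, we have $s\to\varphi\cot\varphi\in[\pi/4,1)$. For small $\psi$ we may therefore assume that

$$s<1,\qquad1.3<V<1.38,\qquad t_0<0.05.$$

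Set $g_0(t)=Ve^{\theta t_0}+t-t_0$. Taylor expansion gives $ae^{\theta t_0}=1-t_0^2/2+O(t_0^3)$ and $d=\theta t_0^2+O(t_0^3)$. Hence

$$\Delta:=ag_0(0)+b-V=d-(1-ae^{\theta t_0})V=(\theta-V/2)t_0^2+O(t_0^3).$$

Since $\theta>0.7$, we have $\Delta>0$ for all small $\psi$. Fix such a $\psi$ and put $\kappa=\Delta/3$.

*Step 2: the points where $|C_n|=1$.* We claim that at these points

$$C_n(t)\,g_0^{(n)}(t)\le e^{\theta t}v_n(t). \tag{3.1}$$

For $n\ge2$ the left side vanishes. For $n=0,1$ the points are $t=t_n+k\pi/\omega$ with $k\in\mathbb Z$, and there $C_n(t)=(-1)^k$. Put $q=|k|\pi\cot\varphi\ge|k|\pi$, so that $|t-t_n|=q/\theta\in[q,\sqrt2\,q]$.

Let $n=0$.

- If $k=0$, then (3.1) is an equality.
- If $k>0$, it follows from $\sqrt2\,q\le e^q-1$ for $q\ge\pi$.
- If $k<0$, then
$$|g_0(t)|\le\sqrt2\,q-1.3\le0.19e^{0.9q}\le\tfrac15e^{0.9(q-\theta t_0)}\le e^{\theta t}v_0(t).$$
The second inequality holds at $q=\pi$, where it reads $3.14\ldots\le3.21\ldots$, and its right side grows faster from there on.

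Let $n=1$. Only even $k$ matter, and the left side of (3.1) is then $1$. The right side is at least $1$ for $k=0$, at least $e^{2\pi-2s}>1$ for $k\ge2$, and at least $e^{1.8\pi}/100>1$ for $k\le-2$. This proves the claim.

For $n=0,1$ and large $|t|$ we have $e^{-\theta t}|g_0^{(n)}|\le v_n$. On the remaining compact interval, (3.1) and continuity provide a constant $M_1>0$ such that

$$C_ne^{-\theta t}g_0^{(n)}\le v_n+\kappa+M_1(1-C_n^2). \tag{3.2}$$

Thus (3.2) holds for all $n$ and $t$.

*Step 3: damping the perturbation.* Put $g(t)=g_0(t)e^{\zeta t}$ with $0<\zeta\le1/40$. Then $g-g_0=\int_0^\zeta tg_0(t)e^{\xi t}\,d\xi$. By the Leibniz rule, the $n$-th derivative in $t$ of the integrand is bounded by a constant times

$$20^{-n}(1+t^2)e^{\max(t,0)/40},$$

uniformly in $n$, $t$ and $\xi$. After multiplication by $e^{-\theta t}$, this is at most a constant times $W_n^{1/20}(t)$. So we can fix $\zeta$ small enough that

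$$e^{-\theta t}|g^{(n)}-g_0^{(n)}|\le\kappa W_n^{1/20}\qquad\text{for all }n,t. \tag{3.3}$$

For this $\zeta$, the function $|g^{(n)}|^2$ is bounded by a constant times $(n+1)^2\zeta^{2n}(1+t^2)e^{2\zeta t}$. Since $\zeta<\theta<1$, there is $M_2$ with

$$e^{-2\theta t}|g^{(n)}|^2\le M_2W_n^\zeta\qquad\text{for all }n,t. \tag{3.4}$$

*Step 4: conclusion.* Let $f=f_0+\varepsilon g$, where $0<2\varepsilon M_1\le1$. By (3.2)–(3.4),

$$e^{-2\theta t}|f^{(n)}|^2\le u_n:=1+2\varepsilon\big(v_n+\kappa+\kappa W_n^{1/20}\big)+\varepsilon^2M_2W_n^\zeta,$$

and $(u_n)$ is a positive weight. Since $g(0)=g_0(0)>0$ and $g'(0)\ge1$,

$$af(0)+bf'(0)\ge1+\varepsilon(V+3\kappa),\qquad\sqrt{u_0(0)}\le1+\varepsilon(V+2\kappa)+\varepsilon^2M_2/2.$$

The minimal annihilating polynomial of $f$ is $(z-z_0)(z-\bar z_0)(z-\zeta)^2$, so the derivatives of $f$ span $Y$. For small $\varepsilon$, Proposition 3.1 applies. The last assertion follows from Lemma 2.2, because $\psi\to0$ as $\lambda\to0$. □

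No such example exists when $\theta$ is small.

**Theorem 3.3.** *If $\gamma(1-\eta)\le1/10$, then $K(\lambda)=H(\lambda)$ for all $\lambda\in(0,1)$.*

*Proof.* Let $T$ be admissible on a nonzero space, and put

$$M=\max_{0\le\sigma\le\pi-\varphi}\|p_\sigma(T)\|\ge1.$$

By Lemma 2.2 it suffices to show that $M=1$. Let the maximum be attained at $\psi$. We may assume that $\psi\ne0,\varphi$. Fix a unit vector $x$, put $x(t)=e^{t(T-\theta I)}x$, and let $(u_n)$ be the weight of Lemma 2.3.

Write $\sigma=\psi-\omega t$ and

$$E_n(t,z)=p_{\sigma-n\varphi}(z)\,z^ne^{t(z-\theta)},\qquad\text{so that }E_n(t,z_0)=e^{i\psi}.$$

We use the following observation. Suppose that $F(t,z_0)=m(t)e^{i\psi}$ with $m$ real, and that for each $t$ the function $\partial_tF$ is a real linear combination of $z^ne^{tz}$ and $z^{n+1}e^{tz}$. Then

$$\partial_tF=m'E_n, \tag{3.5}$$

since such a combination is determined by its value at the nonreal point $z_0$.

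*Case 1: $\varphi<\psi\le\pi-\varphi$.* Put $s=(\psi-\pi)/\omega$. On $[s,0]$, where $\psi\le\sigma\le\pi$, define

$$m(t)=e^{\theta t}\frac{\sin(\psi-\varphi)}{\sin(\sigma-\varphi)}>0.\qquad\text{Then }\frac{m'}m=\frac{\sin\sigma}{\sin(\sigma-\varphi)}\ge0.$$

The function $F=mE_0$ has the form $(p_\psi(0)+\beta(t)z)e^{tz}$, so (3.5) applies with $n=1$. Integrating and substituting $T$, we obtain

$$p_\psi(T)x=-m(s)x(s)+\int_s^0m'(t)\,p_{\sigma-\varphi}(T)\,Tx(t)\,dt.$$

The masses $m(s)$ and $m'\,dt$ add up to one, and $\|p_{\sigma-\varphi}(T)\|\le M$. By convexity,

$$\|p_\psi(T)x\|^2\le m(s)u_0(s)+M^2\int_s^0m'u_1\,dt. \tag{3.6}$$

Next we check that $m\le G_0$. We have $m/G_0=\rho(\psi)/\rho(\sigma)$, where $\rho(\sigma)=e^{-\sigma\cot\varphi}\sin(\sigma-\varphi)$. This function increases on $(\varphi,2\varphi]$ and decreases on $[2\varphi,\pi]$. Since $\varphi\ge\arctan3$, we have $\pi-\varphi\le2\varphi$. As $\varphi\cot\varphi$ is decreasing in $\varphi$, we also have

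$$\frac{\rho(\pi-\varphi)}{\rho(\pi)}=2\theta e^{\varphi\cot\varphi}\le\frac2{\sqrt{10}}e^{(\arctan3)/3}<0.97.$$

Hence $\rho(\psi)\le\rho(\sigma)$ for $\psi\le\sigma\le\pi$, as required. Lemma 2.4, (3.6) and $u_0(s)\ge1$ now give

$$\|p_\psi(T)x\|^2\le M^2-(M^2-1)m(s).$$

Taking the supremum over $x$ yields $M=1$.

*Case 2: $0<\psi<\varphi$.* Use the notation (2.3). On $[t_1,t_0]$ we have $0\le\sigma\le\varphi$ and $\sin(2\varphi-\sigma)>0$. Define

$$F_-=\big(d\,z+\beta_-(t)z^2\big)e^{tz},\qquad F_+=\big(a+a(t_0-t)z+\beta_+(t)z^2\big)e^{tz},$$

where $\beta_\pm(t)$ are the unique real numbers that make $m_\pm(t)=e^{-i\psi}F_\pm(t,z_0)$ real. Solving for $m_\pm$ gives

$$m_-=\frac{d\,\omega\, e^{\theta t}}{\sin(2\varphi-\sigma)}>0,\qquad m_+=\frac{a(\sin2\varphi+\sigma)e^{\theta t}}{\sin(2\varphi-\sigma)}>0.$$

By differentiation and (2.4),

$$\frac{m_-'}{m_-}=\frac{\sin(\varphi-\sigma)}{\sin(2\varphi-\sigma)}\ge0,\qquad\frac{m_+'}{m_+}=\frac{\sigma\sin(\varphi-\sigma)-\omega\sin\sigma}{(\sin2\varphi+\sigma)\sin(2\varphi-\sigma)}\le0.$$

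The uniqueness of the coefficient of $z^2$ gives $\beta_-(t_1)=\beta_+(t_0)=0$ and $\beta_-(0)+\beta_+(0)=0$. Therefore $F_-(0,z)+F_+(0,z)=p_\psi(z)$ and $m_-(0)+m_+(0)=1$. Both $F_\pm$ satisfy (3.5) with $n=2$, so

$$\begin{aligned}p_\psi(T)x={}&m_-(t_1)Tx(t_1)+\int_{t_1}^0m_-'\,E_2(t,T)x\,dt\\&+m_+(t_0)x(t_0)+\int_0^{t_0}(-m_+')\,E_2(t,T)x\,dt.\end{aligned} \tag{3.7}$$

This is again a convex combination. Since $0\le\sigma-2\varphi+\pi\le\pi-\varphi$, we have $\|E_2(t,T)x\|^2\le M^2u_2(t)$.

Let $m=m_-/m_-(0)$. On $[t_1,0]$,

$$(\log m)'\ge\sin\big(\omega(t-t_1)\big)\ge\frac{2\omega}\pi(t-t_1).$$

Integrating from $t$ to $0$, and using $\omega/\pi>0.3>2\theta^2$, we get

$$\log m(t)\le-\frac{\omega t^2}\pi\le-2\theta^2t^2\le\log G_1(t).$$

Apply convexity of $\|\cdot\|^2$ to (3.7). Estimate the first line by Lemma 2.4 with $n=1$, and the second by $u_n(t)\le1$ for $t\ge0$. The result is

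$$\|p_\psi(T)x\|^2\le M^2-(M^2-1)m_+(t_0).$$

Taking the supremum over $x$ again yields $M=1$. □

The next theorem limits the size of the failure in Theorem 3.2, uniformly in all parameters.

**Theorem 3.4.** *For all $\eta,\gamma,\lambda\in(0,1)$,*

$$H(\lambda)\le K(\lambda)\le1-\lambda\eta+20\,[H(\lambda)-(1-\lambda\eta)].$$

*Proof.* Put $\mu=\lambda L/(1-\lambda)$. Then $1-\lambda\eta=(1-\lambda)(1+\mu\theta)$ and $H(\lambda)=(1-\lambda)|1+\mu z_0|$. Also,

$$|1+\mu z_0|-(1+\mu\theta)\ge\frac{\omega^2\mu^2}{2(1+\mu)}.$$

By Lemma 2.2, it suffices to show, for admissible $T$ and $\|x\|=1$, that

$$\|x+\mu Tx\|-(1+\mu\theta)\le\frac{10\,\omega^2\mu^2}{1+\mu}. \tag{3.8}$$

We may assume that $\|Tx\|\ge\theta$, since otherwise the left side is negative. Then (2.7) gives, for $r\ge0$,

$$\|e^{-rT}x\|\le\big(e^{-2\theta r}+\omega^2(1-e^{-2\theta r})\big)^{1/2}\le e^{-\theta r}+\omega^2\sinh r. \tag{3.9}$$

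Let $h=1/4$, $s=h\mu/(h+\mu)$ and $r_n=hn-s>0$. Applying $1+\mu\,\partial_r$ to the series of Lemma 2.5 at $r=-s$, and multiplying by $e^{sz}$, we obtain

$$1+\mu z=e^{sz}+\sum_{n\ge1}c_nz^ne^{-r_nz},\qquad c_n=\frac{s^2r_n^{\,n-2}}{n!}>0. \tag{3.10}$$

Here $c_1=\mu^2/(h+\mu)\le4\mu^2/(1+\mu)$. Since $(s/h)^2\le4c_1$, Stirling's inequality gives

$$c_n\le1.6\,c_1(e/4)^nn^{-5/2}\qquad(n\ge2).$$

As $e^{5/4}<4$, the sum $\sum c_ne^{r_n}$ is finite. So (3.10) holds in the Banach algebra of power series with absolutely summable coefficients, and we may substitute both $T$ and $\theta$ for $z$. Compare the two resulting identities, using $\|e^{sT}\|\le e^{s\theta}$, $\|T\|\le1$, (3.9) and $1-\theta^n\le n\omega^2$. The left side of (3.8) is then at most

$$\begin{aligned}\omega^2\sum_{n\ge1}c_n\big(n+\sinh\tfrac n4\big)&\le\omega^2c_1\Big[1.26+1.6\sum_{n\ge2}\Big(\frac{(e/4)^n}{2^{3/2}}+\frac1{2n^{5/2}}\Big)\Big]\\&\le\omega^2c_1\,[1.26+1.6(0.52+0.21)]\le2.5\,\omega^2c_1.\end{aligned}$$

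This proves (3.8). □

**Corollary 3.5.** *Let $\eta+\gamma\le1$, and put $\lambda_*=\sup\{\lambda\in(0,1):K(\lambda)<1\}$. Then $K<1$ on $(0,\lambda_*)$, and*

$$\lambda_H/20\le\lambda_*\le\lambda_H.$$

*If $\gamma(1-\eta)\le1/10$, then $\lambda_*=\lambda_H$. For each fixed value of $\gamma(1-\eta)$ in $[1/2,1)$, we have $\lambda_*<\lambda_H$ when $\eta$ is small enough.*

*Proof.* The function $K$ is convex and finite, $K(0)=1$, and $\lambda_H\le1$. The upper bound and the equality case follow from Lemma 2.2 and Theorem 3.3. For the lower bound, write

$$D(\lambda):=H(\lambda)-(1-\lambda\eta)=\frac{\lambda^2L^2\omega^2}{H(\lambda)+1-\lambda\eta}.$$

If $0<\lambda<\lambda_H/20$, the denominator is at least $2-2\lambda\eta\ge2-\lambda_H\eta$, which is its value at $\lambda_H$. Since $D(\lambda_H)=\lambda_H\eta$, it follows that $D(\lambda)\le\lambda^2\eta/\lambda_H<\lambda\eta/20$. Hence $K(\lambda)<1$ by Theorem 3.4.

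Finally, let $\eta\to0$ with $\theta$ fixed. Then $L\to1/\theta>1$ and $\lambda_H\to0$, so the angle in (2.2) corresponding to $\lambda_H$ tends to zero. Theorem 3.2 gives $K(\lambda_H)>1$. By continuity of $K$ on $(0,1)$, we get $\lambda_*<\lambda_H$. □

**Remark 3.6.** The constant in Theorem 1.1 is never the best one for smooth reflexive spaces. Indeed, Theorem 3.4 gives $K'(0+)=-\eta<L-1$. Since $K(1)\le L$, convexity yields $K(\lambda)<1-\lambda+\lambda L$ on $(0,1)$.

That constant is optimal, however, if $A$ need only be defined on a line. In $\ell_p^2$, take $x=(1,r)$ and $w=(r\theta,r)$ with $0<r<1$, and put $A(tx)=t(x-Lw)$. As $p\to\infty$, we have $\|x\|\to1$, $\|w\|\to r$ and $\langle w,j(x)\rangle\to r\theta$. So (1.1) holds on this line for large $p$, while

$$\|(I-\lambda A)x\|\ge r(1-\lambda+\lambda L).$$

Letting $p\to\infty$ and then $r\to1$ proves optimality. In particular, Theorems 3.3 and 3.4 cannot be obtained by using (1.1) for a single pair of points.

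**Remark 3.7.** The condition $\eta+\gamma>1$ can be deleted from Theorem 1.2. This follows by Suzuki's reduction of viscosity methods to Halpern's method [10].

By Theorem 3.4, choose $\mu\in(0,1)$ such that $S=I-\mu A$ is a contraction, with constant $c<1$. After discarding finitely many steps, $\lambda_k'=\lambda_k/\mu\in(0,1)$. Apply Theorem 1.2 to the mapping $x\mapsto x-u$ with steps $\lambda_k'$, and call the limit $Qu$. Adding the variational inequalities for two anchors shows that $Q$ is nonexpansive. The fixed point $u_*$ of $QS$ then solves (1.2). If $y^k\to u_*$ is the sequence with anchor $u=Su_*$, then

$$\|x^{k+1}-y^{k+1}\|\le\big(1-(1-c)\lambda_k'\big)\|x^k-y^k\|+c\lambda_k'\|y^k-u_*\|.$$

Since $\sum\lambda_k'=\infty$, it follows that $x^k\to u_*$.

The proof in [11] passes at one point from pointwise to uniform convergence of $B_k$. That step can be avoided. Lemma 3.2 there needs only $\|By-x^k\|\le\|y-x^k\|+o(1)$ for each fixed $y$. This follows from $B_ky\to By$ and the relation $\|B_kx^k-x^k\|\to0$ proved there.
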